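\documentclass[11pt]{article}
\usepackage{charter,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}

\begin{document}

\title{On the existence of cyclic schedules for preemptive dependent\\
periodic tasks on identical multiprocessor platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers periodic tasks with integer parameters and precedence constraints on $m$ identical processors, when preemptions and migrations are free and may occur at any real date. We determine the values of $m$ for which a feasible system always has a feasible cyclic schedule. If $m\le2$, it has one whose cycle is a single hyperperiod. For every $m\ge3$, there is a feasible system none of whose feasible schedules ever enters a cycle. For every fixed $m\ge4$, feasibility is undecidable, so there is no computable feasibility interval. The negative results hold for asynchronous tasks with a common period and constrained deadlines. With the same preemption model, feasibility of a single sporadic DAG task, whose deadline is less than twice its period, is undecidable on five processors. Decidability on three processors is left open.
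\end{abstract}

\section{Introduction}

\subsection{Cyclic schedules and feasibility intervals}

A periodic task system releases infinitely many jobs, whereas a designer can build, store or simulate only a finite part of a schedule. Two notions are used to close this gap.
\begin{itemize}
\item Cyclic schedule: a finite table which, after a transient phase, is repeated forever.
\item Feasibility interval: a finite interval such that the system is feasible as soon as the jobs released in this interval can be scheduled.
\end{itemize}

Grolleau, Goossens and Cucu-Grosjean~\cite{GGC13,GGC16} provide both for a large class of dependent tasks on identical processors. Their proof counts the values that the remaining work can take at the multiples of the hyperperiod. This number is finite because time is divided into unit slots.

For independent preemptive tasks, slots cost nothing. Under precedence constraints, a finer clock tick can make an infeasible system feasible, and the tick belongs to the implementation rather than to the tasks. We therefore ask whether periodicity comes from the tasks or from the tick. Does every feasible periodic system have a feasible cyclic schedule, for some tick and some cycle length?

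\subsection{Task systems and schedules}

A task system $S$ is a finite set of tasks $\tau_i$, with:
\begin{itemize}
\item an integer offset $O_i\ge0$, and positive integers $C_i$ (execution time, or length), $D_i$ (relative deadline) and $T_i$ (period). For $k\ge0$, job $k$ of $\tau_i$ is released at $O_i+kT_i$ and is due $D_i$ later. Deadlines are constrained if $D_i\le T_i$ for all $i$;
\item an acyclic precedence graph, whose arcs join tasks of equal period. An arc from $\tau_i$ to $\tau_{i'}$ means that job $k$ of $\tau_i$ precedes job $k$ of $\tau_{i'}$. Each job also precedes the next job of its own task;
\item the hyperperiod $H=\mathrm{lcm}_i\,T_i$ and the utilization $U=\sum_iC_i/T_i$.
\end{itemize}
We write $r_j,d_j,C_j$ for the release date, the deadline and the length of a job $j$, and $\prec$ for the transitive precedence order on jobs. An antichain is a set of pairwise unrelated jobs. We put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

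\begin{definition}[Feasible schedule]
A schedule assigns to each real date a set of at most $m$ running jobs, and changes finitely often in each bounded interval. It is feasible if every job $j$ runs for a total time $C_j$, inside $[r_j,d_j)$, and only after its predecessors are complete. A system is feasible if it has a feasible schedule.
\end{definition}

\begin{definition}[Cyclic schedule, tick schedule]
A schedule is cyclic if, from some date on, it repeats with period $kH$ for some integer $k\ge1$. It is a tick schedule if, for some integer $q\ge1$, it changes only at multiples of $1/q$.
\end{definition}

As in~\cite{GGC13}, the state of a system consists of the remaining work and the local clock of each task. We only compare states at dates later than all the offsets.

\subsection{Existing results in the uniprocessor context}

Leung and Merrill~\cite{LM80} showed that $[0,\max_iO_i+2H)$ is a feasibility interval for independent tasks with constrained deadlines and $U\le1$. Choquet-Geniet and Grolleau~\cite{CG04} located the start of the cycle for a wide class of schedulers, including for dependent tasks. On one processor, precedence constraints can be absorbed into release dates and deadlines~\cite{CSB90}. The answer to our question is thus known to be positive in this case.

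\subsection{Existing results in the multiprocessor context}

Feasibility of independent preemptive jobs is a flow problem~\cite{Horn74}. Unit slots therefore suffice, and averaging over hyperperiods gives a schedule of period $H$. Slots also suffice for independent sporadic tasks~\cite{BM12}.

For dependent tasks in slotted time, cyclic schedules can be found by exploring a finite state space~\cite{Baro12}. By~\cite{GGC13,GGC16}, a feasible schedule of a deterministic memoryless scheduler reaches a cycle by the date
\begin{equation}\label{eq:ggc}
H\prod_i\bigl((O_i+D_i-T_i)^++1\bigr).
\end{equation}
This bound is refined in~\cite{Lagha20}.

Without slots, a \emph{finite} set of dependent jobs has an optimal schedule with rational preemption dates~\cite{SS87}, although very small fractions may be needed~\cite{CNT15}. The finite problem with release dates and deadlines is polynomial on two processors~\cite{GJ77,Lawler82}. These results give no tick that is valid over an infinite horizon.

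For recurrent DAG tasks~\cite{BBMSW12}, approximate tests are known~\cite{BMSW13}. To our knowledge, the strongest lower bound for exact feasibility is the PSPACE-hardness proved for sporadic DAG tasks by Bonifaci and Marchetti-Spaccamela~\cite{BM25}. Undecidability is known in a much richer model, where a timed automaton releases jobs and reacts to their completions~\cite{KY04}. In our model, releases are strictly periodic and lengths are fixed.

\paragraph*{This research}
For the model above, we prove the following.
\begin{itemize}
\item If $m\le2$, a feasible system has a feasible tick schedule with a cycle of length $H$, and feasibility is decidable (Theorem~\ref{th:two}).
\item If $m\ge3$, some feasible system has neither a feasible cyclic schedule nor a feasible tick schedule (Theorem~\ref{th:three}).
\item If $m\ge4$, feasibility is undecidable (Theorem~\ref{th:four}).
\end{itemize}
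Several ideas are borrowed. The overload argument on two processors adapts the modified deadlines of Garey and Johnson~\cite{GJ77} and Lawler~\cite{Lawler82}. Our job prices form a dual solution of the linear program over antichains studied in~\cite{SS89,MQ05}. Obtaining aperiodicity from multiplications by $2$ and $3$ is Kari's idea for Wang tiles~\cite{Kari96}. The encoding of Turing machines by planar affine maps, and its use with Hooper's theorem~\cite{Hooper66}, are standard~\cite{Moore90,BBKPT01}. What we add is a fixed-point argument giving period $H$ on two processors, and a precedence graph which forces a scheduler to iterate such maps exactly.

\subsection{Organization of the paper}

Section~\ref{sec:example} gives motivating examples. Section~\ref{sec:two} proves the periodicity result, and Section~\ref{sec:neg} the negative results. Section~\ref{sec:discuss} applies them to sporadic DAG tasks and discusses their limits.

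\section{Motivational examples}\label{sec:example}

\subsection{The tick affects feasibility}

Let $Sys_1$ consist of six tasks with $O_i=0$, $C_i=1$ and $D_i=T_i=3$, on two processors. Each of the first three tasks precedes each of the last three. With unit slots, each group needs two slots, and a deadline is missed. With a tick of $1/2$, each group takes $3/2$ time units, and the system is feasible.

\subsection{Three processors can force a choice}

Let $Sys_2$ consist of nine tasks of length $1$ and period $3$, on three processors. Tasks $\tau_1$ and $\tau_2$ have two successors each, and these six tasks have the window $[0,3)$. Two other tasks have the window $[0,1)$, and the last one has the window $[2,3)$. Since $U=3$, no processor may idle.

One processor is available to $\tau_1$ and $\tau_2$ in $[0,1)$. If they share it, they are the only ready tasks just after date $1$, and a processor idles. If either of them gets all of it, the schedule can be completed. Their remaining work at date $1$ can thus be $(0,1)$ or $(1,0)$, but nothing in between. Feasible schedules cannot be averaged.

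$Sys_1$ shows that a schedule may have to divide amounts of work, and $Sys_2$ that it may have to branch. We will combine the two effects so that a backlog $x$ must evolve, from one hyperperiod to the next, according to
\begin{equation}\label{eq:kari}
x\mapsto 2x\quad(1\le x\le3),\qquad\qquad x\mapsto x/3\quad(3\le x\le6).
\end{equation}
This rule can be applied forever in $[1,6]$. It never returns to a previous value, because $2^i=3^j$ only if $i=j=0$.

\section{Periodicity result on two processors}\label{sec:two}

We start with two lemmas that hold for every $m$. They use McNaughton's rule~\cite{McN59}: independent amounts of work, each at most $\delta$ and of total at most $k\delta$, can be executed on $k$ processors in an interval of length $\delta$.

The \emph{two-sided extension} of $S$ has a job of each index $k\in\mathbb Z$ for each task. It is invariant under the shift by $H$, which maps job $k$ of $\tau_i$ to job $k+H/T_i$.

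\begin{definition}[Fluid schedule]
A fluid schedule gives each job $j$ of the two-sided extension a nondecreasing $1$-Lipschitz progress function $\sigma_j:\mathbb R\to[0,C_j]$, such that:
\begin{itemize}
\item $\sum_j(\sigma_j(t')-\sigma_j(t))\le m(t'-t)$ for $t\le t'$;
\item $\sigma_j(r_j)=0$ and $\sigma_j(d_j)=C_j$;
\item if $i\prec j$ and $\sigma_j(t)>0$, then $\sigma_i(t)=C_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:fluid}
\begin{enumerate}
\item[(a)] Every sequence of fluid schedules has a subsequence converging pointwise to a fluid schedule.
\item[(b)] For every fluid schedule there is a feasible two-sided schedule with the same progress at integer dates. It has period $H$ if the fluid schedule does.
\item[(c)] $S$ is feasible if and only if it has a fluid schedule.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply the Arzel\`a--Ascoli theorem to each job and extract a diagonal subsequence. All the conditions pass to the limit.

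(b) Cut time at the integers and at the completion dates. A job that progresses between two consecutive cuts has all its predecessors complete at the first cut. Apply McNaughton's rule between the cuts.

(c) Shift a feasible schedule back by $kH$ and take a limit for $k\to\infty$ as in (a). Conversely, apply (b) and delete the jobs of negative index.
\end{proof}

\begin{lemma}\label{lem:lp}
It is decidable whether a finite set of jobs can be scheduled, and whether $S$ has a feasible two-sided schedule of period $H$. If the latter exists, it can be chosen to be a tick schedule.
\end{lemma}
\begin{proof}
Introduce for each job $j$ a date $f_j\in[r_j,d_j]$ such that $j$ runs before $f_j$ and its successors run after $f_j$. In the periodic case these dates repeat with period $H$. There are finitely many ways of ordering them among themselves and among the integers. For each order, McNaughton's conditions give a finite rational system of linear inequalities in the $f_j$ and in the amounts of work done between consecutive dates. Such a system can be solved, and it has a rational solution if it has any.
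\end{proof}

In the next three lemmas, $m=2$ and $S$ is feasible, so that $U\le2$. We raise each release date to the latest release date of a predecessor, if that is later. This does not change the fluid schedules. Define the \emph{least progress}
\[
\lambda_j(t)=\min\{\sigma_j(t):\sigma\text{ is a fluid schedule}\}.
\]
The minimum is attained by Lemma~\ref{lem:fluid}. Each $\lambda_j$ is nondecreasing and $1$-Lipschitz, with $\lambda_j(r_j)=0$ and $\lambda_j(d_j)=C_j$. The family $\lambda$ is invariant under the shift by $H$, and
\begin{equation}\label{eq:lambda}
i\prec j\ \text{ and }\ \lambda_j(t)>0\quad\Longrightarrow\quad\lambda_i(t)=C_i.
\end{equation}

We build a scheduler which serves first the work that $\lambda$ requires first, and which may exceed the capacity in order to stay above $\lambda$. We then show that it has a periodic trajectory, along which the capacity is never exceeded.

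Fix a step $\Delta=1/q$, with $q$ a positive integer. A vector $w=(w_j)$ is \emph{admissible} at $t\in\Delta\mathbb Z$ if $\lambda_j(t)\le w_j\le C_j$ for all $j$, and $w_j=0$ whenever $r_j\ge t$. It need not respect precedence. The admissible vectors at $t$ form a nonempty box of finite dimension.

Let $w$ be admissible at $t$. If $r_j\le t$, let $s_j$ be the largest value of $\sum_i(C_i-w_i)$ over the chains of predecessors of $j$, the empty chain included, and put
\[
z_j(s)=\min\bigl(C_j,\ w_j+(s-s_j)^+\bigr),\qquad 0\le s\le\Delta.
\]
If $r_j>t$, put $z_j(s)=0$. Thus $z(s)$ is the progress that unlimited processors would reach at $t+s$.

\begin{lemma}\label{lem:ahead}
$z(s)\ge\lambda(t+s)$ for $0\le s\le\Delta$.
\end{lemma}
\begin{proof}
If $r_j>t$, then $r_j\ge t+\Delta$ and $\lambda_j(t+s)=0$. If $s_j=0$, use the Lipschitz property. Otherwise take a chain attaining $s_j$ whose first job $i$ has $w_i<C_i$, and a fluid schedule with $\sigma_i(t)=\lambda_i(t)\le w_i$. In $\sigma$, neither the rest of the chain nor $j$ has started at $t$. Hence $j$ does not start before $t+s_j$, and $\lambda_j(t+s)\le\sigma_j(t+s)\le z_j(s)$.
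\end{proof}

For $\theta\ge t+\Delta$, define coordinatewise
\[
w^\theta=\max\bigl(w,\ \min(z(\Delta),\lambda(\theta))\bigr).
\]
By Lemma~\ref{lem:ahead}, this continuous nondecreasing path starts at $\max(w,\lambda(t+\Delta))$. It ends at $z(\Delta)$. Call $\sum_j(w_j^\theta-w_j)$ the \emph{work} of $w^\theta$. Two points of the path with equal work coincide. Let $\Phi_t(w)$ be the point whose work is closest to $2\Delta$. It is admissible at $t+\Delta$.

\begin{lemma}\label{lem:brouwer}
There are admissible vectors $w(t)$, $t\in\Delta\mathbb Z$, invariant under the shift by $H$, such that $w(t+\Delta)=\Phi_t(w(t))$ for all $t$.
\end{lemma}
\begin{proof}
The point $w^\theta$ is continuous in $(w,\theta)$, and $\theta$ can be restricted to a compact interval independent of $w$. The work of $\Phi_t(w)$ is the median of $2\Delta$ and of the works at the two ends of the path, so it is continuous in $w$. Since the work identifies the point, $\Phi_t$ has a closed graph and is continuous. Compose the maps $\Phi_t$ for $0\le t<H$ and shift back by $H$. This is a continuous map from a box to itself, which has a fixed point by Brouwer's theorem.
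\end{proof}

\begin{lemma}\label{lem:overload}
Each step of the trajectory of Lemma~\ref{lem:brouwer} has work at most $2\Delta$.
\end{lemma}
\begin{proof}
Suppose that the step ending at some date $d$ has more work. Then $w(d)=\max(w(d-\Delta),\lambda(d))$. With
\[
\rho(w)=\sum_j\bigl(\lambda_j(d)-w_j\bigr)^+,
\]
this gives $\rho(w(d-\Delta))>2\Delta$. We claim that, for $t+\Delta<d$,
\begin{equation}\label{eq:claim}
\rho(w(t+\Delta))>2(d-t-\Delta)\quad\Longrightarrow\quad \rho(w(t))-\rho(w(t+\Delta))\ge2\Delta.
\end{equation}
By backward induction, every earlier step then has work at least $2\Delta$. The work in $[d-H,d]$ exceeds $2H$. By periodicity it equals $UH$, a contradiction.

Assume that~\eqref{eq:claim} fails, and write $w=w(t)$ and $w(t+\Delta)=w^\theta$. We first check that $\rho(w^\theta)=\rho(z(\Delta))$. For $\theta\ge d$, this follows from the definition of $w^\theta$. For $\theta<d$, the work of the step equals $\rho(w)-\rho(w^\theta)<2\Delta$, which forces $w^\theta=z(\Delta)$.

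The piecewise linear function $g(s)=\rho(z(s))-2(d-t-s)$ therefore satisfies $g(\Delta)>\max(g(0),0)$. Choose $s\in(0,\Delta)$ with $g(s)>0$ and $g'(s)>0$, avoiding the finitely many breakpoints of the terms of $\rho(z(\cdot))$. Call $j$ \emph{pending} if $z_j(s)<\lambda_j(d)$. Since $g'(s)>0$, at most one pending job progresses at $s$.

Consider a pending job $j$ with $r_j\le t$ and no pending predecessor. By~\eqref{eq:lambda}, each predecessor $i$ has $z_i(s)=C_i$. Hence $s_j\le s$, and $j$ progresses at $s$. So there is at most one such job, say $j_0$. Every other pending job is a successor of $j_0$ or is released at or after $t+\Delta$.

By Lemma~\ref{lem:ahead}, some fluid schedule has $\sigma_{j_0}(t+s)\le z_{j_0}(s)<C_{j_0}$. If there is no job $j_0$, take any fluid schedule. In $\sigma$, the other pending jobs have not started at $t+s$. As $\sigma(d)\ge\lambda(d)$, the work of $\sigma$ in $[t+s,d]$ is at least $\rho(z(s))>2(d-t-s)$. This is impossible on two processors.
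\end{proof}

\begin{theorem}\label{th:two}
On $m\le2$ processors, every feasible task system has a feasible tick schedule which repeats with period $H$ from the date $\max_i(O_i+D_i-T_i)^+$. Feasibility is decidable.
\end{theorem}
\begin{proof}
The case $m=1$ reduces to $m=2$ by adding a task with $O_i=0$ and $C_i=D_i=T_i=1$. Interpolate the trajectory of Lemma~\ref{lem:brouwer} linearly. By Lemma~\ref{lem:overload}, it satisfies the conditions of a fluid schedule, except possibly precedence. A job $j$ progresses in a step only if $s_j<\Delta$. Thus $i\prec j$ and $w_j(t)>0$ imply $w_i(t)>C_i-\Delta$. A subsequential limit for $\Delta\to0$ is therefore a fluid schedule of period $H$.

Apply Lemmas~\ref{lem:fluid}(b) and~\ref{lem:lp}, and delete the jobs of negative index. These are all due by the stated date. Feasibility is thus equivalent to the existence of a feasible two-sided schedule of period $H$, which Lemma~\ref{lem:lp} decides.
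\end{proof}

\section{Aperiodicity and undecidability results}\label{sec:neg}

Numbers will be stored in the lateness of long jobs, called \emph{lanes}. Small precedence graphs, called \emph{gadgets}, will transform them. Every job receives a positive \emph{price}, which is only a device of the proof. The price of a set of jobs is the sum of their prices. We arrange that the system keeps up only by running a set of maximal price at all times. Parameters are rational in this section, and a final change of time unit makes them integers.

\subsection{A three-processor gadget}

A gadget has rational parameters $c>0$, $p$ and $p'$, a base $b\in\{4,6\}$, and two pairs $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$ chosen among
\[
(2,2),(1,3),(3,1)\ \text{ if } b=4,\qquad\qquad (3,3),(2,4),(4,2)\ \text{ if } b=6.
\]
Each job has a \emph{charge} and a range of \emph{phases} within $0,\dots,8$. A job of charge $\chi$ has price $1+\chi/b$. The jobs are those of Table~\ref{tab:gadget}, together with a mirror copy of its first six rows. In this copy, input lanes become output lanes, $\alpha$ becomes $\beta$, and phase $k$ becomes phase $8-k$. The jobs other than lanes are \emph{internal}.

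\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
jobs & number & charge $\chi$ & length & phases\\
\hline
input lane $i$ ($i=1,2$) & 1 for each $i$ & $\alpha_i$ & fixed later & $0$\\
companions of input lane $i$ & 2 for each $i$ & $-\lfloor\alpha_i/2\rfloor,\ -\lceil\alpha_i/2\rceil$ & $c$ & $0$ to $1+|\chi|$\\
$\mathsf A$ & 3 & $0$ & $c$ & $1$\\
$\mathsf B$ & 2 & $-1$ & $c$ & $2$\\
$\mathsf G$ & 1 & $2$ & $(1+b/2)c$ & $2$ to $3$\\
$\mathsf Z$ & 1 & $0$ & $4c$ & $3$ to $4$\\
\hline
$\mathsf V$ & 3 & $0$ & $4c$ & $4$\\
$\mathsf Q$ & 1 & $-2$ & $c/2$ & $3$ to $5$\\
\hline
\end{tabular}
\caption{The first half and the center of a gadget}\label{tab:gadget}
\end{table}

The precedence constraints are the following.
\begin{itemize}
\item A job precedes another if its last phase is smaller than the first phase of the other.
\item Each input lane precedes the companions of the other input lane. Each output lane follows the companions of the other output lane.
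\item A lane may be declared \emph{locked}. A locked input lane also precedes its own companions, and a locked output lane also follows its own companions.
\end{itemize}
Let $\mu=(\mu_1,\mu_2)$ and $\mu'=(\mu'_1,\mu'_2)$ be the prices of the input and output lanes. Each pair sums to $3$. Let $P$ be the total length of the internal jobs, and let $3E$ be the sum of their lengths weighted by price. In each half, the lengths weighted by charge sum to $-bc-2c+(2+b)c=0$. Only $\mathsf Q$ remains, so
\begin{equation}\label{eq:charge}
\sum_{j\text{ internal}}\chi_jC_j=-c,\qquad\qquad 3E=P-c/b.
\end{equation}

\begin{lemma}\label{lem:price}
An antichain of at most three jobs of a gadget has price at most $3$. If its price is $3$, it is the pair of input lanes, the pair of output lanes, or a \emph{working triple}: three jobs of total charge $0$, which are either all internal, or a lane and its two companions.
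\end{lemma}
\begin{proof}
The ranges of the jobs intersect pairwise, so they share a phase. By symmetry, assume that it is at most $4$. In phases $1,2,3,4$, the three largest charges are respectively $(0,0,0)$, $(2,-1,-1)$, $(2,0,-2)$ and $(0,0,0)$. The claim follows there, since prices are positive.

In phase $0$, an antichain containing both lanes contains nothing else. If it contains exactly one lane, it is included in the triple formed by this lane and its companions, which has charge $0$. If it contains no lane, each of its jobs has price at most $1$.
\end{proof}

\begin{definition}[Split]
A split of a gadget is a pair of nonnegative vectors $u=(u_1,u_2)$ and $v=(v_1,v_2)$, indexed by the input and output lanes and zero on locked lanes, such that
\[
u_1u_2=0,\qquad v_1v_2=0,\qquad \alpha\cdot u+\beta\cdot v=c.
\]
\end{definition}

\begin{lemma}\label{lem:standard}
Every split has a \emph{standard execution} on three processors. It completes the internal jobs, finishes input lane $i$ by running it in the first $u_i$ time units, starts output lane $i$ by running it in the last $v_i$ time units, and respects precedence. Its duration $\delta$ satisfies
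\begin{equation}\label{eq:duration}
3\delta=P+u_1+u_2+v_1+v_2=3E+\mu\cdot u+\mu'\cdot v.
\end{equation}
\end{lemma}
\begin{proof}
Execute the phases in order, as follows.
\begin{enumerate}
\setcounter{enumi}{-1}
\item If $u_i>0$, run input lane $i$ and its companions for time $u_i$.
\item Complete the jobs $\mathsf A$ and the input companions of charge $0$ on three processors.
\item Run $\mathsf G$. Complete the jobs $\mathsf B$ and the input companions of charge $-1$ on the other two processors.
\item Run $\mathsf G$ and $\mathsf Z$. On the third processor, complete the input companions of charge $-2$, then run $\mathsf Q$ for time $\alpha\cdot u/2$.
\item On three processors, execute the jobs $\mathsf V$, the rest of $\mathsf Z$, and the part of the mirror copy of $\mathsf Z$ that phase $5$ does not execute.
\end{enumerate}
Phases $5$ to $8$ mirror phases $3$ to $0$. In phases $1$, $2$ and $4$, a group sharing $k$ processors contains $k$ jobs of maximal remaining length. McNaughton's rule thus leaves no idle time.

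After phase $0$, the remaining work of the input companions, weighted by $|\chi|$, is $bc-\alpha\cdot u$. Phases $2$ and $3$ therefore last $c+(bc-\alpha\cdot u)/2+\alpha\cdot u/2$ in total. This is the length of $\mathsf G$, and it does not exceed that of $\mathsf Z$. Job $\mathsf Q$ receives $(\alpha\cdot u+\beta\cdot v)/2=c/2$. Each job runs only in its own phases. A companion runs in phase $0$ only if its lane is unlocked and the other lane is complete, and symmetrically in phase $8$. Precedence is thus respected.

The first equality in~\eqref{eq:duration} holds because no processor idles. The second follows from~\eqref{eq:charge} and the definition of a split.
\end{proof}

\subsection{Programming with gadgets}

\begin{definition}[Program]
A program on $\ell\in\{2,3\}$ tracks is a finite sequence of gadgets, each placed on an ordered pair of distinct tracks. Each track has a current price. A gadget must find the prices $\mu$ on its tracks, and replaces them by $\mu'$. A track that the gadget does not use must have price $3/2$. The program is balanced if all prices are $3/2$ at its beginning and at its end.

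A gadget placed on tracks $(1,2)$ relates $a\in\mathbb R^\ell$ to $a'\in\mathbb R^\ell$ if it has a split such that
\begin{equation}\label{eq:rel}
a_1-a_2=p+u_1-u_2,\qquad a'_1-a'_2=p'-v_1+v_2,\qquad \mu_1a_1+\mu_2a_2=\mu'_1a'_1+\mu'_2a'_2,
\end{equation}
and $a'_3=a_3$ if $\ell=3$. Other pairs of tracks are treated likewise. The relation of a program is the composition of those of its gadgets.
\end{definition}

These relations are invariant under adding the same constant to all coordinates of $a$ and $a'$. A program thus induces a relation on $x=a_1-a_2$ if $\ell=2$, and on
\[
(x,y)=(a_1-a_2,\ a_1+a_2-2a_3)
\]
if $\ell=3$. A relation on $\mathbb R^{\ell-1}$ is \emph{realizable} if a balanced program induces it. Realizable relations are closed under composition.

Let $\Gamma=\{2^i3^j:i,j\in\mathbb Z\}$. In this subsection, intervals are closed and have distinct rational endpoints. A \emph{piece} is the restriction to an interval of a map $x\mapsto\gamma x+\eta$, with $\gamma\in\Gamma$ and $\eta\in\mathbb Q$. All the constructions below are effective.

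\begin{lemma}\label{lem:basic}
The following relations on $\mathbb R$ are realizable:
\begin{enumerate}
\item[(a)] every piece, and its opposite;
\item[(b)] ``add $0$ or $\eta$'' on any interval, for $\eta\in\mathbb Q$;
\item[(c)] ``multiply by $1$ or $\kappa$'' on any interval of $[0,\infty)$, for $\kappa\in\{2,3\}$;
\item[(d)] the identity on any finite union of intervals, called a test.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lock all lanes except input lane $i$ and output lane $j$. By~\eqref{eq:rel}, the gadget induces an affine map of slope $(-1)^{i+j}\alpha_i/\beta_j$. The parameters $p$ and $c$ give it any interval as its domain, and $p'$ gives it any rational constant term. With $\alpha=\beta=(3,3)$ we get the slopes $\pm1$. Two such gadgets, going from $(3,3)$ to $(2,4)$ and back, give the slopes $2$ and $1/2$ up to sign. Going from $(2,2)$ to $(1,3)$ and back gives $3$ and $1/3$. Both $(3,3)$ and $(2,2)$ correspond to the prices $3/2$, so these maps can be composed.

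(b) Let $\alpha=\beta=(3,3)$ and $c=3r$. With output lane $2$ locked, $p=0$ and $p'=r$, we get the \emph{fold} $x\mapsto|x|$ on $[-r,r]$. With input lane $1$ locked, $p=r$ and $p'=0$, we get the \emph{unfold} $x\mapsto\pm x$ on $[0,r]$. Let $r$ be large, $\eta>0$ and $x\ge\eta/2$. Unfolding, adding $\eta/2$ and folding gives $x\pm\eta/2$. Translations from (a) yield the general case.

(c) Let $\kappa=2$. A gadget from $(3,3)$ to $(2,4)$ as in (a) computes $x'=3x/2$. Follow it by a gadget from $(2,4)$ to $(3,3)$ with only output lane $2$ locked, $p=0$, $p'=c/3$ and $c$ large. The result is $(2x'^++4x'^-)/3=x^++2x^-$. For $\kappa=3$, use $(2,2)$, $(1,3)$, $x'=2x$ and $p'=c/2$ to get $x^++3x^-$. Applying this map after an unfold gives $x$ or $\kappa x$.

(d) It suffices to remove one open interval $(x_2,x_3)$ from $[x_1,x_4]$, where $x_1<x_2<x_3<x_4$. Take $\eta>x_4-x_1$. Add $0$ or $\eta$, restrict to $[x_3,x_2+\eta]$, add $0$ or $-\eta$, and restrict to $[x_1,x_4]$.
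\end{proof}

\begin{lemma}\label{lem:line}
Every nonempty finite union of pieces is realizable.
\end{lemma}
\begin{proof}
Let the pieces be $f_i(x)=\gamma_ix+\eta_i$ on $I_i$, for $1\le i\le n$, with domains and images in $[-M,M]$. Choose a set $F=\{2^i3^j:|i|,|j|\le e\}$ containing all their slopes, and a large integer $K$. By Lemma~\ref{lem:basic}, we can perform the following steps on $x\in[-M,M]$.
\begin{enumerate}
\item Add the sum of any subfamily of $K,K^2,\dots,K^n$. Test membership in $\bigcup_i(I_i+K^i)$.
\item Multiply by any element of $F$. Test membership in $\bigcup_i\gamma_i(I_i+K^i)$.
\item Add the sum of any subfamily of the numbers $\eta_j-\gamma_jK^j$. Test membership in $[-M,M]$.
\end{enumerate}
For $x\in I_i$, the sequence $x,\ x+K^i,\ \gamma_i(x+K^i),\ f_i(x)$ passes all tests. Conversely, each computed value, and each tested interval, lies within a bounded distance of a polynomial in $K$ without constant term. These polynomials belong to a finite set independent of $K$. Beyond a computable value of $K$, a test can succeed only if the two polynomials are identical. This forces a single term $K^i$ with $x\in I_i$ in step 1, the factor $\gamma_i$ in step 2, and the single term $j=i$ in step 3.
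\end{proof}

\begin{lemma}\label{lem:plane}
Every nonempty finite union of maps $(x,y)\mapsto(f_i(x),g_i(y))$, where $f_i$ and $g_i$ are pieces, is realizable by a program using all three tracks.
\end{lemma}
\begin{proof}
A balanced program placed on tracks $(1,2)$ acts on $x$ and preserves $y$. Placed on tracks $(1,3)$, it acts on $(x+y)/2$ and preserves $(3x-y)/2$. Multiplying $(x+y)/2$ by $-3$ gives the map $W(x,y)=(-y,-3x-2y)$, and multiplying it by $-1/3$ gives $W^{-1}$. With $X(x,y)=(2x,y)$, we have
\begin{align*}
(x,y)&\xrightarrow{W}(-y,-3x-2y)\xrightarrow{X}(-2y,-3x-2y)\xrightarrow{W^{-1}}(x-\tfrac23y,\,2y)\\
&\xrightarrow{X}(2x-\tfrac43y,\,2y)\xrightarrow{W}(-2y,-6x).
\end{align*}
One more scaling gives $(x,y)\mapsto(y,-6x)$. This map and its inverse are therefore realizable on domains containing any prescribed bounded set. By conjugation, we can apply any finite union of pieces to $y$ while preserving $x$, for $x$ in any prescribed bounded range.

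Let all domains and images of the $f_i$ and $g_i$ lie in $[-M,M]$, and let $K>4M$. Using Lemma~\ref{lem:line}, add $Ki$ to $x$ for some $i$ such that $f_i(x)$ is defined. Subtract $Kj$ from $y$ for some $j$ such that $g_j(y)$ is defined. Test that the half-sum of the new coordinates is in $[-M,M]$, which holds exactly when $i=j$. Finally apply the union of the pieces $x+Ki\mapsto f_i(x)$ to the first coordinate, and the union of the pieces $y-Ki\mapsto g_i(y)$ to the second. In each union the domains are disjoint, so the same $i$ is used throughout.
\end{proof}

\subsection{From programs to task systems}

Let $R$ be a bounded relation on $\mathbb R^{\ell-1}$, given with a bound and with a balanced program that induces it and uses every track. An \emph{orbit} of $R$ is an infinite sequence in which each point is related to the next. We build a system $S_R$ for $m=\ell+1$ processors, which executes the program once per period.

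\paragraph*{Boundary prices}
Append a gadget from $(3,3)$ to $(4,2)$ on tracks $(1,2)$, with input lane $2$ and output lane $2$ locked. As in Lemma~\ref{lem:basic}(a), it induces an affine bijection. Choose its domain to cover the values of $x$ occurring in $R$. Prepend the gadget from $(4,2)$ to $(3,3)$ that induces the inverse bijection. The relation of the extended program is conjugate to that of the original one.

At both ends, the prices of the tracks are now $5/3$, $4/3$ and, if $\ell=3$, $3/2$. They are distinct. Sort them as $\nu_1>\dots>\nu_\ell$, and say that the track of price $\nu_k$ has \emph{rank} $k$. Number the gadgets $g=1,\dots,N$.

\paragraph*{Precedence graph}
On each track, identify the output lane of a gadget with the input lane of the next gadget on that track. The first lane of a track is its \emph{head}, and the last is its \emph{tail}. Place the phases of the gadgets one after the other. A lane ranges from phase $8$ of the gadget that it leaves to phase $0$ of the gadget that it enters. Heads range from the very first phase, and tails to the very last.

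Keep the constraints of the gadgets, and let a job precede another whenever its range lies entirely before that of the other. Every arc increases the midpoint of the range, so the graph is acyclic. If $\ell=3$, one more lane, of price $3/2$, spans all the phases of a given gadget. We call it the \emph{passing lane} of this gadget.

\paragraph*{Lengths of the lanes}
Let $L$ be a large integer, fixed in Lemma~\ref{lem:complete}. With $E_g$ the number $E$ of gadget $g$, put
\[
\Theta=2\ell L,\qquad t_1=\Theta+L,\qquad t_{g+1}=t_g+E_g+L,\qquad T=t_{N+1}.
\]
Divide $[0,\Theta)$ into the intervals $J_k=[2(\ell-k)L,\,2(\ell-k+1)L)$, for $1\le k\le\ell$. The input lanes of gadget $g$ have \emph{nominal ends} $\bar e_1,\bar e_2$, and its output lanes have \emph{nominal starts} $\bar s_1,\bar s_2$, defined by
\begin{equation}\label{eq:nominal}
\bar e_1-\bar e_2=-p,\qquad \mu\cdot\bar e=3t_g,\qquad \bar s_1-\bar s_2=-p',\qquad \mu'\cdot\bar s=3(t_g+E_g).
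\end{equation}
Every head has nominal start $\Theta-L$. The tail of rank $k$ has nominal end $T+\inf J_k+L$. The length of a lane is its nominal end minus its nominal start. It is positive for large $L$.

\paragraph*{Windows}
Each job becomes a task of period $T$. The first instance has the following windows:
\begin{itemize}
\item $[\inf J_k,\,T)$ for the head of rank $k$;
\item $[\Theta,\,T+\sup J_k)$ for the tail of rank $k$;
\item $[\Theta,T)$ for all the other jobs.
\end{itemize}
For each $k$, add $m-k$ independent \emph{blockers} of length $2L$, window $J_k$ and price $0$. All deadlines are constrained. This completes the definition of $S_R$.

The \emph{lateness} of a lane is the difference between its actual and nominal start, or between its actual and nominal end. The two agree if the lane runs without interruption. Suppose that the input lanes of gadget $g$ end at $e_i=t+u_i$ and its output lanes start at $s_i=t+\delta-v_i$, for a split $(u,v)$. By~\eqref{eq:duration}, $\delta$ is the duration of the standard execution exactly when $\mu'\cdot s-\mu\cdot e=3E_g$. Subtracting~\eqref{eq:nominal} gives the following property.

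\begin{property}\label{prop:fit}
The ends of the input lanes of a gadget and the starts of its output lanes are those of a standard execution if and only if the latenesses of these lanes satisfy~\eqref{eq:rel} for some split.
\end{property}

\begin{lemma}\label{lem:complete}
One can compute $L$ such that, if $R$ has an orbit, then $S_R$ is feasible.
\end{lemma}
\begin{proof}
Lift an orbit to a sequence of runs of the extended program, each starting from the vector at which the previous one ends. Gadgets preserve the sum of the coordinates weighted by price, and we choose this sum to be $0$. The vectors representing points of $R$ are then bounded. Each gadget changes a vector by a bounded amount, by~\eqref{eq:rel}. We can thus compute a bound $M$, independent of $L$ and of the orbit, on the absolute values of all coordinates of all these vectors and of all parameters $p,p'$. Take $L>4M$.

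In each period, give the lanes the latenesses prescribed by the corresponding run, and let $a_k$ be that of the head of rank $k$. In $J_k$, run the blockers and the previous tails of rank less than $k$. On the last processor, run the previous tail of rank $k$ for time $L+a_k$, then the head of rank $k$ for time $L-a_k$. This tail ends with lateness $a_k$. In the first period there are no previous tails, and their time is left idle.

From $\Theta$ on, run every lane without interruption. The head of rank $k$ then ends with lateness $a_k$. By Property~\ref{prop:fit}, each gadget can be given its standard execution. It starts within $2M$ of $t_g$ and ends within $2M$ of $t_g+E_g$. These executions are therefore disjoint, in order, and inside $[\Theta,T)$. Each uses three processors, and one more for its passing lane if $\ell=3$. Between them, $\ell$ lanes run. All windows and precedence constraints are respected.
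\end{proof}

\begin{lemma}\label{lem:sound}
If $S_R$ is feasible, then $R$ has an orbit. If $S_R$ has a feasible cyclic schedule, then $R$ has a periodic orbit.
\end{lemma}
\begin{proof}
Let $h$ be the function of period $T$ equal to $\nu_1+\dots+\nu_k$ on $J_k$, and to $\sum_k\nu_k=3\ell/2$ on $[\Theta,T)$.

\emph{Step 1: the running set of a feasible schedule has price at most $h(t)$.} In $J_k$, the blockers leave $k$ processors. The other jobs that can run are the previous tails of rank at most $k$ and the heads of rank at least $k$. This gives the bound. Equality requires that the tails of rank less than $k$ run, together with exactly one of the two jobs of rank $k$.

In $[\Theta,T)$, the running jobs form an antichain of one instance, so they share a phase of some gadget. For $\ell=2$, Lemma~\ref{lem:price} gives the bound. For $\ell=3$, a set containing the passing lane has price at most $3+3/2$. A set without it has at most four jobs, any three of which have price at most $3$, so its price is at most $4<9/2$. Equality therefore holds only for:
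\begin{itemize}
\item a \emph{gap set}, consisting of the $\ell$ lanes present between two consecutive gadgets, or before the first, or after the last;
\item a working triple of a gadget, with its passing lane if $\ell=3$.
\end{itemize}

\emph{Step 2: equality can be assumed everywhere.} Sum price times length over one instance. By~\eqref{eq:nominal}, the contribution $3E_g$ of the internal jobs of $g$ cancels $\mu\cdot\bar e-\mu'\cdot\bar s$. Only the starts of the heads and the ends of the tails remain, and the sum is
\[
\sum_k\nu_k\bigl(T-\Theta+2(\ell-k+1)L\bigr)=\int_0^Th.
\]
In a feasible two-sided schedule, let $\varepsilon_n\ge0$ be the integral over $[nT,(n+1)T)$ of $h$ minus the running price. Any $n$ consecutive periods contain $n-1$ entire instances. Hence $\sum_{n\in\mathbb Z}\varepsilon_n\le\int_0^Th$, and $\varepsilon_n\to0$.

Each $\varepsilon_n$ is a continuous function of the progress at $nT$ and $(n+1)T$. Shift the schedule back by $nT$, let $n\to\infty$, and apply Lemma~\ref{lem:fluid}. We get a feasible two-sided schedule whose price is always $h$, which we call \emph{tight}. A feasible cyclic schedule gives one directly: extend its cycle in both directions. The $\varepsilon_n$ are then periodic and summable, hence zero.

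\emph{Step 3: a tight schedule executes the program.} Let $L-a_k^{(n)}$ be the time for which the head of rank $k$ runs in $[nT,nT+\Theta)$. By Step 1, the previous tail of rank $k$ runs there for time $\inf J_k+L+a_k^{(n)}$. We show that the extended program relates $a^{(0)}$ to $a^{(1)}$, each coordinate being attached to the track of its rank. The same argument applies to every period.

For a gadget $g$, let $u_i$ and $v_i$ be the times that its input and output lanes spend in its working triples. These numbers vanish on locked lanes. If $u_1>0$, then input lane $1$ runs after input lane $2$ has completed, so $u_2=0$. Likewise $v_1v_2=0$. The internal jobs of $g$ run only in its working triples, which have charge $0$. By~\eqref{eq:charge}, $\alpha\cdot u+\beta\cdot v=c$. Thus $(u,v)$ is a split. The working triples of $g$ take a total time $(P+u_1+u_2+v_1+v_2)/3$, which is the duration of the standard execution.

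Rearrange $[\Theta,T)$ by alternating the gap sets, each for its original total time, with the standard executions and their passing lanes, in program order. Every lane receives the same amount of work in $[\Theta,T)$ as before, now without interruption. The heads run from $\Theta$, so they end with latenesses $a^{(0)}$. The tails run up to $T$, so they start with latenesses $a^{(1)}$. By Property~\ref{prop:fit}, the latenesses of the lanes form a run of the extended program.

The sequence $a^{(n)}$ therefore gives an orbit of $R$. This orbit is periodic if the tight schedule is.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:three}
For every $m\ge3$, there is a task system with a common period and constrained deadlines which is feasible on $m$ processors, but has no feasible cyclic schedule. None of its feasible schedules visits a state twice, and none is a tick schedule.
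\end{theorem}
\begin{proof}
The relation $R$ of~\eqref{eq:kari} is realizable by Lemma~\ref{lem:line}. It has an orbit and no periodic orbit. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $S_R$ is feasible on three processors and has no feasible cyclic schedule. If a feasible schedule visited a state twice, repeating the part between the two visits would give a feasible cyclic schedule. A feasible tick schedule has finitely many states at the multiples of $T$, so it would visit one twice. For $m>3$, add $m-3$ tasks with $O_i=0$ and $C_i=D_i=T_i=T$.
\end{proof}

A configuration of a Turing machine consists of a control state, a head position and an arbitrary content of the two-way infinite tape. It is \emph{immortal} if the machine never halts from it. Hooper~\cite{Hooper66} proved that it is undecidable whether a given machine has an immortal configuration.

\begin{theorem}\label{th:four}
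For every fixed $m\ge4$, feasibility on $m$ processors is undecidable, even for task systems with a common period and constrained deadlines. No algorithm computes a feasibility interval for every such system.
\end{theorem}
\begin{proof}
Take a Turing machine with at least one instruction, with states numbered by integers and with symbols $0,\dots,n-1$. Let $\Lambda\ge2n$ be a power of $2$. The maps $\pi_s(\xi)=(2s+\xi)/\Lambda$, for the symbols $s$, send $[0,1]$ onto disjoint subintervals of $[0,1]$.

Consider an instruction which reads $s$ in state $q$, writes $s'$ and enters state $q'$. Depending on its move, put in $R$ the following maps, where $\xi,\zeta\in[0,1]$:
\[
\begin{array}{ll}
\text{right:}&(2q+\pi_s(\xi),\ \zeta)\mapsto(2q'+\xi,\ \pi_{s'}(\zeta)),\\[2pt]
\text{left:}&(2q+\pi_s(\xi),\ \pi_e(\zeta))\mapsto(2q'+\pi_e(\pi_{s'}(\xi)),\ \zeta),\quad\text{for every symbol }e.
\end{array}
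\]
The relation $R$ is bounded, and it is realizable by Lemma~\ref{lem:plane}.

Encode an infinite word $s_0s_1\cdots$ by $\sum_i2s_i\Lambda^{-i-1}$. Encode a configuration by $(2q+\xi,\zeta)$, where $\xi$ encodes the tape from the head rightwards, and $\zeta$ the rest of the tape read leftwards. An infinite computation then gives an orbit.

Conversely, decode any $\xi\in[0,1]$ into an infinite word $\omega(\xi)$ by the rule $\omega(\pi_s(\xi'))=s\,\omega(\xi')$, with $\omega(\xi)=00\cdots$ if $\xi$ is in the image of no $\pi_s$. Under this decoding, every step of $R$ is a step of the machine. An orbit thus gives an immortal configuration.

By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $S_R$ is feasible on four processors if and only if the machine has an immortal configuration. Additional processors are filled as in Theorem~\ref{th:three}. Finally, a computable feasibility interval would decide feasibility, by Lemma~\ref{lem:lp}.
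\end{proof}

\section{Discussion}\label{sec:discuss}

\paragraph*{Application to sporadic DAG tasks}
A sporadic DAG task~\cite{BBMSW12,BMSW13} releases instances of one precedence graph at least $T$ time units apart. All the jobs of an instance share its release date and one relative deadline $D$. Different instances are unrelated. The task is feasible if every legal sequence of releases can be scheduled.

\begin{corollary}
With preemption and migration at arbitrary real dates, feasibility of a single sporadic DAG task with integer parameters and $D<2T$ is undecidable on five identical processors.
\end{corollary}
\begin{proof}
Take one instance of the system $S_R$ of Theorem~\ref{th:four}, with integer parameters. Remove one blocker from each $J_k$, and put $D=T+\Theta<2T$. Add a \emph{clock}, which is a chain of $D$ unit jobs and must therefore run without interruption. Enforce each window $[r,d)$ by an arc from the $r$-th clock job if $r>0$, and an arc to the $(d+1)$-th clock job if $d<D$. The graph remains acyclic, since every job other than a blocker has $r\le\Theta<T\le d$.

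Suppose that releases are strictly periodic. From the second release on, one clock always runs, and a second one takes the place of the removed blockers. So if the DAG task is feasible on five processors, $S_R$ is feasible on four.

Conversely, if $S_R$ is feasible, then $R$ has an orbit. Execute the $n$-th instance, relative to its own release, as in the proof of Lemma~\ref{lem:complete}. With periodic releases this uses at most five processors. At most two instances overlap. Once its age exceeds $T$, an instance runs only its clock and its tails, each without interruption until completion. The number of processors that it uses is then nonincreasing, so delaying the next release causes no overload.
\end{proof}

\paragraph*{Comparison with existing bounds}
Theorems~\ref{th:three} and~\ref{th:four} do not contradict the bound~\eqref{eq:ggc}, which concerns slotted time. They show that this hypothesis cannot be removed from three processors on, even when all task parameters are integers. A search for a table over ever finer ticks and ever longer cycles succeeds for every feasible system on two processors, and can fail forever on three. The system of Theorem~\ref{th:three} also defeats every scheduler that takes decisions only at releases and completions, since all these events then occur at integer dates. Theorem~\ref{th:four} concerns feasibility, and says nothing about testing one such scheduler.

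\paragraph*{Tightness}
By Theorems~\ref{th:two} and~\ref{th:three}, three processors is the exact threshold for aperiodicity. We do not know whether feasibility is decidable on three processors. By Lemmas~\ref{lem:line}, \ref{lem:complete} and~\ref{lem:sound}, a test would decide whether a given finite union of pieces has an orbit.

Aperiodicity is confined to the boundary of feasibility: any margin in speed removes it.

\begin{property}
If $S$ is feasible on $m$ processors, then for every $\epsilon>0$ it has a feasible cyclic schedule on $m$ processors of speed $1+\epsilon$.
\end{property}
\begin{proof}
Take a feasible two-sided schedule and put $\delta=\epsilon/(1+\epsilon)$. Up to the shift, its progress vectors at the multiples of $H$ lie in one compact box. Two of them, at dates at least $\max_iD_i$ apart, have the same completed jobs and differ by at most $\delta$ in each coordinate. Repeat the schedule between these dates. Precedence is respected because the completed jobs agree. Each window meets at most one junction in its interior, so each job $j$ is allotted time at least $C_j-\delta$. Since $C_j\ge1$, we have $(1+\epsilon)(C_j-\delta)\ge C_j$.
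\end{proof}

\section{Conclusion}

We have studied whether feasible periodic tasks with precedence constraints have a feasible cyclic schedule when preemption dates are unrestricted. On one or two identical processors they do, and one hyperperiod suffices. From three processors on, every feasible schedule of a system may be aperiodic. From four processors on, no exact feasibility test exists. On such platforms, a general exact analysis must therefore restrict the schedules, for instance by a tick, or restrict the task systems.

Decidability on three processors remains open. It would also be useful to find the corresponding thresholds for the other structural constraints of~\cite{GGC13}, in particular mutual exclusion and self-suspension.

\begin{thebibliography}{99}

\bibitem{Baro12} J.~Baro, F.~Boniol, M.~Cordovilla, E.~Noulard and C.~Pagetti. Off-line (optimal) multiprocessor scheduling of dependent periodic tasks. In \emph{ACM Symposium on Applied Computing}, 2012.

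\bibitem{BBMSW12} S.~Baruah, V.~Bonifaci, A.~Marchetti-Spaccamela, L.~Stougie and A.~Wiese. A generalized parallel task model for recurrent real-time processes. In \emph{IEEE Real-Time Systems Symposium}, 2012.

\bibitem{BBKPT01} V.~Blondel, O.~Bournez, P.~Koiran, C.~Papadimitriou and J.~Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoretical Computer Science} 255, 2001.

\bibitem{BM12} V.~Bonifaci and A.~Marchetti-Spaccamela. Feasibility analysis of sporadic real-time multiprocessor task systems. \emph{Algorithmica} 63, 2012.

\bibitem{BM25} V.~Bonifaci and A.~Marchetti-Spaccamela. Feasibility analysis of recurrent DAG tasks is PSPACE-hard. \emph{Theoretical Computer Science}, 2025.

\bibitem{BMSW13} V.~Bonifaci, A.~Marchetti-Spaccamela, S.~Stiller and A.~Wiese. Feasibility analysis in the sporadic DAG task model. In \emph{Euromicro Conference on Real-Time Systems}, 2013. See also arXiv:1212.2778.

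\bibitem{CSB90} H.~Chetto, M.~Silly and T.~Bouchentouf. Dynamic scheduling of real-time tasks under precedence constraints. \emph{Real-Time Systems} 2, 1990.

\bibitem{CG04} A.~Choquet-Geniet and E.~Grolleau. Minimal schedulability interval for real-time systems of periodic tasks with offsets. \emph{Theoretical Computer Science} 310, 2004.

\bibitem{CNT15} E.~G. Coffman, C.~T. Ng and V.~G. Timkovsky. How small are shifts required in optimal preemptive schedules? \emph{Journal of Scheduling} 18, 2015.

\bibitem{GJ77} M.~R. Garey and D.~S. Johnson. Two-processor scheduling with start-times and deadlines. \emph{SIAM Journal on Computing} 6, 1977.

\bibitem{GGC16} J.~Goossens, E.~Grolleau and L.~Cucu-Grosjean. Periodicity of real-time schedules for dependent periodic tasks on identical multiprocessor platforms. \emph{Real-Time Systems} 52(6), 808--832, 2016.

\bibitem{GGC13} E.~Grolleau, J.~Goossens and L.~Cucu-Grosjean. On the periodic behavior of real-time schedulers on identical multiprocessor platforms. arXiv:1305.3849, 2013.

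\bibitem{Hooper66} P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{Journal of Symbolic Logic} 31, 1966.

\bibitem{Horn74} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly} 21, 1974.

\bibitem{Kari96} J.~Kari. A small aperiodic set of Wang tiles. \emph{Discrete Mathematics} 160, 1996.

\bibitem{KY04} P.~Kr\v{c}\'al and W.~Yi. Decidable and undecidable problems in schedulability analysis using timed automata. In \emph{Tools and Algorithms for the Construction and Analysis of Systems}, 2004.

\bibitem{Lagha20} J.~Lagha, J.-L. B\'echennec, S.~Faucou and O.~H. Roux. Toward an exact simulation interval for multiprocessor real-time systems validation. hal-03006791, 2020.

\bibitem{Lawler82} E.~L. Lawler. Preemptive scheduling of precedence-constrained jobs on parallel machines. In \emph{Deterministic and Stochastic Scheduling}, Reidel, 1982.

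\bibitem{LM80} J.~Y.-T. Leung and M.~L. Merrill. A note on preemptive scheduling of periodic, real-time tasks. \emph{Information Processing Letters} 11, 1980.

\bibitem{McN59} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1959.

\bibitem{Moore90} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 1990.

\bibitem{MQ05} A.~Moukrim and A.~Quilliot. Optimal preemptive scheduling on a fixed number of identical parallel machines. \emph{Operations Research Letters} 33, 2005.

\bibitem{SS87} N.~W. Sauer and M.~G. Stone. Rational preemptive scheduling. \emph{Order} 4, 1987.

\bibitem{SS89} N.~W. Sauer and M.~G. Stone. Preemptive scheduling of interval orders is polynomial. \emph{Order} 5, 1989.

\end{thebibliography}

\end{document}
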